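# Optimality of Auxiliary Space Preconditioners for Complex Symmetric and Other Sectorial Block Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block systems $(\sum_j B_j\otimes L_j)u=b$, where the small matrices $B_j$ are sectorial and the large symmetric matrices $L_j$ have spectra in $[1,\kappa]$. Complex symmetric systems with positive definite real and imaginary parts are a basic case. Given any family of solvers for sectorial subsystems of bounded block order, we define a number $\gamma$ from $\kappa$ and the small matrices alone. An auxiliary space preconditioner reaches relative accuracy $\varepsilon$ with $O(\gamma\log(1/\varepsilon))$ products and solves. We prove the converse: once $\gamma$ and $1/\varepsilon$ exceed constants, every adaptive randomised algorithm that accesses the $L_j$ only through these operations needs $\Omega(\gamma\log(1/\varepsilon))$ of them, in the worst case over all dimensions. The constants depend only on the block orders, the number of matrices and the sector. If the $B_j$ are fixed and all sectorial subsystems up to a given block order are allowed, then $\gamma$ grows like $\kappa^\alpha$ for a rational $\alpha\in[0,1/2]$. Every such exponent occurs with at most four matrices $L_j$.

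**AMS subject classifications:** 65F08, 65F10, 68Q17

**Key words:** Preconditioner, complex symmetric systems, block systems, auxiliary space method, lower bounds.

## 1. Introduction

Our subject is the block linear algebraic system

$$\mathscr A u\equiv\Big(\sum_{j=1}^m B_j\otimes L_j\Big)u=b, \tag{1.1}$$

where the $B_j\in\mathbb R^{d\times d}$ are small and known, and the $L_j\in\mathbb R^{n\times n}$ are large symmetric matrices with

$$I\preceq L_j\preceq\kappa I,\qquad \kappa\ge2 . \tag{1.2}$$

The $L_j$ may be mass, stiffness or damping matrices, while the $B_j$ describe how several fields are coupled. The basic example is $(W+\mathrm iT)u=c$ with $W$ and $T$ symmetric positive definite. Multiplying by $1-\mathrm i$ and separating real and imaginary parts gives

$$\mathscr A=\begin{pmatrix}1&1\\-1&1\end{pmatrix}\otimes W+\begin{pmatrix}1&-1\\1&1\end{pmatrix}\otimes T. \tag{1.3}$$

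Many methods for (1.3) reduce it to simpler subsystems. The MHSS iteration [3] solves with shifts of $W$ and of $T$, and the methods of Refs. [2, 4, 12] solve with combinations of the two. Liao and Zhang [15] proposed block multiplicative preconditioners of three kinds. Their BM preconditioner solves with $W$ when $W$ dominates, VBM solves with $T$ when $T$ dominates, and PBM solves with $\omega W+T$ when neither is known to dominate. Behind these choices lies a general question. Given a system and a list of subsystems that can be solved, what is the best method that can be built from them, and how fast is it?

We answer this question up to constant factors when the system and the subsystems have sectorial coefficients, as defined in Section 2. The answer is a *splitting constant* $\gamma$, which involves neither $n$ nor the $L_j$. Let $N(\varepsilon)$ be the worst-case number of products and solves that the best algorithm needs for relative accuracy $\varepsilon$ in the energy norm. If $\gamma$ and $1/\varepsilon$ exceed certain constants, then

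$$c\,\gamma\log(1/\varepsilon)\le N(\varepsilon)\le c'\gamma\log(1/\varepsilon). \tag{1.4}$$

The constants depend only on $d$, $m$, the block order of the subsystems and the sector. The upper bound comes from a fixed additive preconditioner. Thus multiplicative sweeps, varying parameters, nested iterations and randomisation can gain at most a constant factor in the worst case. In the lower bound $n$ is unrestricted, and the $L_j$ are accessed only through products and solves. Indefinite systems and subsystems, which Ref. [15] also discusses, are not covered.

The upper bound is an application of the fictitious space lemma of Nepomnyaschikh [17] and the auxiliary space method of Xu [18]. Our main contribution is the converse. Earlier conditions for robustness concern particular constructions, namely subspace corrections [5, 14] or norms for saddle point problems [19]. In Ref. [5], a distributive lattice of null spaces is used to obtain a splitting common to all parameter values. Lower bounds against general algorithms are known for matrix-vector products [8, 9, 16]. In particular, Dereziński *et al.* [9] prove a bound of order $\sqrt\kappa\log(1/\varepsilon)$ for randomised algorithms and positive definite systems, in a model without subsystem solves. Kyng and Zhang [13] showed that certain two-field Laplacian systems are as hard as general linear systems, which is a conditional obstruction for particular couplings. The estimate (1.4) is unconditional in its model, and covers every sectorial coupling and every family of sectorial subsystems of bounded block order.

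The preconditioner is constructed in Section 2, and the convergence of the iteration is proved in Section 3. Section 4 contains the lower bound. In Section 5 we determine how $\gamma$ grows with $\kappa$ and work out examples, and Section 6 gives concluding remarks.

## 2. The Auxiliary Space Preconditioner and Iteration Implementation

Fix $\beta\ge1$. A real square matrix $Y$ is called *sectorial* if, for all real $x$ and $y$,

$$x^TYx\ge0,\qquad |x^TYy|\le\beta\,(x^TYx)^{1/2}(y^TYy)^{1/2}.$$

By the Cauchy–Schwarz inequality, this property is preserved by sums and by Kronecker products with symmetric positive semidefinite matrices. Symmetric positive semidefinite matrices have it with $\beta=1$, and the coefficients in (1.3) have it with $\beta=\sqrt2$. The same rotation gives coefficients with $\beta=\sqrt2$ for every complex symmetric matrix $\sum_j(W_j+\mathrm iT_j)\otimes L_j$ with $W_j,T_j\succeq0$.

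A *pattern* is a tuple $C=(C_0,\dots,C_m)$ of sectorial matrices of a common order, whose symmetric parts $S_j$ have a positive definite sum $S$. We put $L_0=I$, which allows shifts, and write

$$\mathscr A_C=\sum_{j=0}^mC_j\otimes L_j,\qquad \mathscr H_C=\sum_{j=0}^mS_j\otimes L_j,\qquad \|v\|_C^2=v^T\mathscr H_Cv .$$

We assume throughout that $B=(0,B_1,\dots,B_m)$ is a pattern. The available subsystems are given by a finite or infinite family $\mathscr F$ of patterns of order at most $s$. It always contains the trivial scalar pattern $(1,0,\dots,0)$, for which $\mathscr A_C=I$. A *query* is one product $L_jv$, or one solve $\mathscr A_C^{-1}v$ or $\mathscr A_C^{-T}v$ with $C\in\mathscr F$.

To each pattern we attach the positive definite weights

$$\widehat C_0=S,\qquad \widehat C_j=S_j+\kappa^{-1}S\quad(1\le j\le m).$$

Since $\mathscr H_C\succeq S\otimes I$, the bounds (1.2) give

$$\mathscr H_C\preceq\sum_{j=0}^m\widehat C_j\otimes L_j\preceq(m+2)\mathscr H_C. \tag{2.1}$$

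For two patterns $C,C'$ and a matrix $P$ of matching size, let

$$\|P\|_{C\to C'}=\max_{0\le j\le m}\big\|(\widehat C_j')^{1/2}P\,\widehat C_j^{-1/2}\big\|_2 .$$

It follows from (2.1) that

$$\|(P\otimes I)v\|_{C'}^2\le(m+2)\,\|P\|_{C\to C'}^2\,\|v\|_C^2. \tag{2.2}$$

**Definition 2.1.** For $\Phi\in\mathbb R^{d\times d}$, let

$$\nu(\Phi)=\inf\Big\{\sum_l\|P_l\|_{C^l\to B}\,\|R_l\|_{B\to C^l}:\ \Phi=\sum_lP_lR_l,\ C^l\in\mathscr F\Big\},$$

where the sums are finite. The *splitting constant* is $\gamma=\nu(I)$.

A common congruence of the $B_j$ changes neither $\gamma$ nor the number of queries needed to solve (1.1). We therefore assume that $\widehat B_0=I$, so that $\kappa^{-1}I\preceq\widehat B_j\preceq2I$. The trivial pattern then gives

$$\nu(xy^T)\le\sqrt{2\kappa}\,\|x\|_2\|y\|_2 . \tag{2.3}$$

Also $\nu(\Phi)\ge\|\Phi\|_{B\to B}$. Hence $\nu$ is a norm, and $1\le\gamma\le d\sqrt{2\kappa}$.

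Take a decomposition of $I$ with cost at most $2\gamma$, and apply Carathéodory's theorem for cones to the pairs formed by its terms and their costs. After rescaling the factors, we obtain

$$I=\sum_{l=1}^MP_lR_l,\qquad M\le d^2+1,\qquad \|P_l\|_{C^l\to B}=1,\qquad\sum_l\|R_l\|_{B\to C^l}\le2\gamma. \tag{2.4}$$

The auxiliary space (AS) preconditioner is the symmetric matrix

$$\mathscr M=\sum_{l=1}^M(P_l\otimes I)\,\tfrac12\big(\mathscr A_{C^l}^{-1}+\mathscr A_{C^l}^{-T}\big)(P_l^T\otimes I).$$

**Algorithm 2.1.** (The AS preconditioner.) The vector $\mathscr Mf$ is obtained as follows:

1. form $f_l=(P_l^T\otimes I)f$ for each $l$;
2. solve $\mathscr A_{C^l}v_l=f_l$ and $\mathscr A_{C^l}^Tw_l=f_l$;
3. return $\frac12\sum_l(P_l\otimes I)(v_l+w_l)$.

Put $\lambda_-=[4(m+2)\beta^2\gamma^2]^{-1}$ and $\lambda_+=(m+2)(d^2+1)$. Let $\chi$ be the Chebyshev polynomial for $[\lambda_-,\lambda_+]$ of degree $\lceil\sqrt{\lambda_+/\lambda_-}\rceil$, normalised by $\chi(0)=1$. Then $|\chi|\le1/2$ on this interval. The matrix

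$$\mathscr N=\big(I-\chi(\mathscr M\mathscr H_B)\big)\mathscr H_B^{-1}$$

is a polynomial in $\mathscr M\mathscr H_B$ multiplied by $\mathscr M$, so it can be applied with $O(\gamma)$ queries.

**Method 2.1.** (The AS iteration method.) Starting from $u^{(0)}=0$, compute

$$u^{(k+1)}=u^{(k)}+\frac{2}{9\beta^2}\,\mathscr N\big(b-\mathscr Au^{(k)}\big).$$

## 3. Convergence of the AS Iteration Method

**Theorem 3.1.** *Under the assumptions of Section 2, the eigenvalues of $\mathscr M\mathscr H_B$ lie in $[\lambda_-,\lambda_+]$ for all $L_j$ satisfying (1.2), and*

$$\|u^{(k)}-u\|_B\le\sqrt3\,\Big(1-\frac1{9\beta^2}\Big)^{k/2}\|u\|_B .$$

*In particular, relative accuracy $\varepsilon\le1/2$ is reached with at most $c'\gamma\log(1/\varepsilon)$ queries, where $c'$ depends only on $d$, $m$ and $\beta$.*

*Proof.* For any pattern, $Y=\mathscr H_C^{-1/2}\mathscr A_C\mathscr H_C^{-1/2}$ is the identity plus a skew-symmetric matrix, and $\|Y\|_2\le\beta$. The symmetric part of $Y^{-1}$ is $(Y^TY)^{-1}$, which lies between $\beta^{-2}I$ and $I$. Hence $\beta^{-2}\mathscr M_0\preceq\mathscr M\preceq\mathscr M_0$, where

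$$\mathscr M_0=\sum_l(P_l\otimes I)\mathscr H_{C^l}^{-1}(P_l^T\otimes I).$$

By (2.2), each term of $\mathscr M_0$ is at most $(m+2)\mathscr H_B^{-1}$. This gives the bound $\lambda_+$. For $f=\mathscr H_Bv$, Eqs. (2.2) and (2.4) give

$$\|v\|_B^2=\sum_l\big((P_l^T\otimes I)f\big)^T(R_l\otimes I)v\le(f^T\mathscr M_0f)^{1/2}\cdot2\gamma\sqrt{m+2}\,\|v\|_B,$$

which yields the bound $\lambda_-$.

Consequently $\frac12\mathscr H_B^{-1}\preceq\mathscr N\preceq\frac32\mathscr H_B^{-1}$. The matrix $Z=\mathscr N^{1/2}\mathscr A\mathscr N^{1/2}$ therefore has symmetric part at least $I/2$ and norm at most $3\beta/2$. With $\theta=2/(9\beta^2)$,

$$\|I-\theta Z\|_2^2\le1-\theta+\tfrac94\beta^2\theta^2=1-\frac1{9\beta^2}.$$

This is a contraction estimate in the norm defined by $\mathscr N^{-1}$. Passing to $\|\cdot\|_B$ costs the factor $\sqrt3$. □

## 4. Optimality of the AS Iteration Method

An algorithm is given $B$, $\mathscr F$, $\kappa$ and $b$, and it learns about the $L_j$ only through queries. It may choose its queries and its output $\tilde u$ as arbitrary measurable functions of earlier answers and of random numbers. Let $N(\varepsilon)$ be the least positive integer $k$ such that some algorithm with at most $k$ queries achieves

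$$\|\tilde u-u\|_B\le\varepsilon\|u\|_B$$

with probability at least $2/3$, for every $n$, every $b$ and all $L_j$ satisfying (1.2).

**Theorem 4.1.** *There are positive constants $c$ and $\gamma_0$, depending only on $d$, $m$, $s$ and $\beta$, with the following property. Under the assumptions of Section 2, if $\gamma\ge\gamma_0$ and $0<\varepsilon\le(23\beta)^{-2}$, then*

$$N(\varepsilon)\ge c\,\gamma\log(1/\varepsilon).$$

We shall turn a dual certificate for $\gamma$ into matrices depending on a scalar $t$. The inverse of every available subsystem will be analytic in a disc with radius of order $\gamma$, while the solution of (1.1) will have a pole at bounded distance from the origin. The construction is a normed analogue of an almost split sequence [1], although no representation theory is needed for the proof.

Write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and $K_j=\widehat B_j$. By the Hahn–Banach theorem there is a matrix $\Theta\in\mathbb R^{d\times d}$ with

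$$\operatorname{tr}\Theta=1,\qquad|\langle\Theta,\Phi\rangle|\le\nu(\Phi)/\gamma\quad\text{for all }\Phi. \tag{4.1}$$

From (2.3), $\|\Theta\|_2\le\sqrt{2\kappa}/\gamma$. Let $r=d(m+1)$ and $\eta=1/(4m+6)$. Write the vectors of $\mathbb R^r$ as $(x,z)=(x,z_1,\dots,z_m)$, with components in $\mathbb R^d$. For $1\le j\le m$ define

$$G_j(t)(x,z)=\Big(K_j^{-1/2}x,\ \ \sqrt\kappa\,z_j,\ \ t\Theta x-\sqrt\kappa\sum_{l=1}^mK_l^{1/2}z_l\Big),$$

$$X_j(t)=I+\eta\,G_j(t)^TG_j(t),$$

and put $X_0(t)=I$. For real $|t|\le\gamma$ we have $\|G_j(t)\|_2^2\le(2m+3)\kappa$, and hence

$$I\preceq X_j(t)\preceq(1+\kappa/2)I\preceq\kappa I. \tag{4.2}$$

For a pattern $C$, let $\mathscr A_C(t)=\sum_jC_j\otimes X_j(t)$. This matrix acts on tuples $(x,z)$ of matrices with $d$ rows and one column for each block of $C$. With the notation $|y|_S^2=\operatorname{tr}(ySy^T)$, its quadratic form for real $t$ is $a(x)+h(tx,z)$, where

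$$a(x)=|x|_S^2+\eta\sum_{j=1}^m|K_j^{-1/2}x|_{S_j}^2,$$

$$h(x,z)=\sum_{j=1}^m\big(|z_j|_S^2+\eta\kappa|z_j|_{S_j}^2\big)+\eta\,\Big|\Theta x-\sqrt\kappa\sum_{l=1}^mK_l^{1/2}z_l\Big|_{S-S_0}^2 .$$

Set $\sigma(x)=\min_zh(x,z)$.

**Lemma 4.1.** *If $C\in\mathscr F$, then $\sigma(x)\le a(x)/(\eta\gamma^2)$ for every $x$. If $C=B$, then $\sigma(I)\ge c_0\,a(I)$, where $c_0=\eta/(2d^2(m+1))$.*

*Proof.* Substitute $y_j=\sqrt\kappa K_j^{1/2}z_j$ for $j\ge1$ and $y_0=\Theta x-\sum_{j\ge1}y_j$, and put

$$\hat h=\sum_{j=0}^m\big\|K_j^{-1/2}y_j\widehat C_j^{1/2}\big\|_F^2=|y_0|_S^2+\sum_{j=1}^m\big(|z_j|_S^2+\kappa|z_j|_{S_j}^2\big).$$

Then $h\le\hat h$ always, and $h\ge\eta\hat h$ if $C_0=0$.

Let $C\in\mathscr F$. Least squares duality for the constraint $\sum_jy_j=\Theta x$, followed by (4.1), gives

$$\min_z\hat h=\max_{P\ne0}\frac{\langle P,\Theta x\rangle^2}{\sum_{j=0}^m\|K_j^{1/2}P\widehat C_j^{-1/2}\|_F^2}\le\max_{P\ne0}\frac{\langle\Theta,Px^T\rangle^2}{\|P\|_{C\to B}^2}\le\frac{\|x^T\|_{B\to C}^2}{\gamma^2}.$$

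Since $K_j^{-1}\preceq\kappa I$, for $j\ge1$ we have

$$\|K_j^{-1/2}x\widehat C_j^{1/2}\|_F^2\le|K_j^{-1/2}x|_{S_j}^2+|x|_S^2\le a(x)/\eta .$$

For $j=0$ the left side equals $|x|_S^2\le a(x)$. Thus $\|x^T\|_{B\to C}^2\le a(x)/\eta$, and the first assertion follows.

Now let $C=B$ and $x=I$. Since $S=I$ and $S_j\preceq K_j$, we have $a(I)\le d+\eta md\le2d$. Moreover, for every $z$,

$$1=\operatorname{tr}\Theta=\sum_{j=0}^m\operatorname{tr}\big(K_j^{-1/2}y_jK_j^{1/2}\big)\le\big(d(m+1)\hat h\big)^{1/2}.$$

Hence $\sigma(I)\ge\eta/(d(m+1))$. □

**Lemma 4.2.** *Let $\tau=\sqrt\eta\,\gamma/(2\beta)$.*

*(i) If $C\in\mathscr F$, then $\det\mathscr A_C(t)\ne0$ for all complex $|t|<2\tau$.*

*(ii) There are a real vector $b_0$, a complex linear functional $\psi$ and a nonreal number $t_0$ with $|t_0|\le c_1(d,m,\beta)$, such that for every real $t$ the vector $u(t)=\mathscr A_B(t)^{-1}b_0$ satisfies*

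$$\psi(u(t))=\frac1{1-t^2/t_0^2},\qquad\|u(t)\|_t\le1,$$

*and $|\psi(v)|\le\sqrt2\,\beta\|v\|_t$ for all real $v$. Here $\|v\|_t^2=v^T\mathscr A_B(t)v$.*

*Proof.* With respect to the variables $(x,z)$,

$$\mathscr A_C(t)=\begin{pmatrix}A+t^2D_{11}&tD_{12}\\tD_{21}&D_{22}\end{pmatrix}.$$

The matrices $A$ and $D=(D_{pq})$ are sums of Kronecker products of the $C_j$ with positive semidefinite matrices. They are therefore sectorial, and their quadratic forms are $a$ and $h$. The block $D_{22}$ has a positive definite symmetric part. With $E=D_{11}-D_{12}D_{22}^{-1}D_{21}$,

$$\det\mathscr A_C(t)=\det D_{22}\cdot\det(A+t^2E).$$

For $v=(x,-D_{22}^{-1}D_{21}x)$ we have $Dv=(Ex,0)$. Hence $x^TEx=h(v)\ge\sigma(x)$, and $y^TEx=(y,z)^TDv$ for every $y$ and $z$. Sectoriality and minimisation over $z$ give $|y^TEx|\le\beta\sqrt{\sigma(y)h(v)}$. The choice $y=x$ shows that $h(v)\le\beta^2\sigma(x)$. Thus

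$$x^TEx\ge\sigma(x),\qquad|y^TEx|\le\beta^2\sqrt{\sigma(x)\sigma(y)}. \tag{4.3}$$

After a congruence in the variable $x$, we may take $a$ to be the squared Euclidean norm. Then $\|A\|_2\le\beta$ and $\|A^{-1}\|_2\le1$.

If $C\in\mathscr F$, Lemma 4.1 and (4.3) give $\|E\|_2\le\beta^2/(\eta\gamma^2)=(2\tau)^{-2}$. This proves (i).

Let $C=B$, so that $A$ and $E$ have order $d^2$. The symmetric part of $E$ is positive semidefinite, and by Lemma 4.1 it has an eigenvalue at least $c_0$. A real matrix with positive definite symmetric part has determinant at least that of its symmetric part, because $\det(I+Z)\ge1$ for skew-symmetric $Z$. If $\lambda$ is an eigenvalue of $EA^{-1}$ of largest modulus, then for $\theta>0$

$$(1+\theta|\lambda|)^{d^2}\ge\frac{\det(A+\theta E)}{\det A}\ge\frac{1+\theta c_0}{\beta^{d^2}} .$$

Taking $\theta=(2\beta)^{d^2}/c_0$ gives $|\lambda|\ge c_0(2\beta)^{-d^2}=:c_1^{-2}$.

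Choose a complex unit vector $\ell$ with $\ell^TE=\lambda\ell^TA$. Normalising the larger of its real and imaginary parts gives a real unit vector $f$ with $|\ell^Tf|\ge1/\sqrt2$. Put

$$b_0=(f,0),\qquad\psi(x,z)=\frac{\ell^TAx}{\ell^Tf},\qquad t_0^2=-1/\lambda .$$

The matrix $\mathscr A_B(t_0)$ is singular, so $t_0$ is not real. The first component of $u(t)$ solves $(A+t^2E)x=f$, whence $\psi(u(t))=1/(1+\lambda t^2)$. Finally, $\|(x,z)\|_t\ge\|x\|_2$. This gives the bound for $\psi$, and also $\|u(t)\|_t^2=f^Tx\le\|u(t)\|_t$. □

The next lemma supplies one measure that works for all admissible denominators. This is needed because an algorithm chooses its subsystems adaptively.

**Lemma 4.3.** *Let $t_0$ be nonreal, $\tau\ge2|t_0|$ and $\varphi(t)=1/(1-t^2/t_0^2)$. For each integer $D\ge0$ there is a finitely supported probability measure $\mu$ on $[-\tau,\tau]$ such that*

$$\|\varphi-p/q\|_{L^2(\mu)}\ge\tfrac18\,15^{-2(D+2)|t_0|/\tau}$$

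*for all complex polynomials $p,q$ of degree at most $D$ for which $q$ has no zero in $|t|<2\tau$.*

*Proof.* By scaling and symmetry, we may assume that $|t_0|=1$ and $\operatorname{Im}t_0>0$. Consider harmonic measure at $t_0$ for the upper half-disc of radius $\tau$. The semicircle has mass

$$\omega=\frac2\pi\arg\frac{\tau+t_0}{\tau-t_0}\le\frac2\tau .$$

Let $\mu_1$ be the normalised restriction of harmonic measure to $[-\tau,\tau]$, and let $\mu_2$ be the uniform probability measure on that interval. Put $\mu_0=(\mu_1+\mu_2)/2$ and $e=\|\varphi-p/q\|_{L^2(\mu_0)}$.

Define $\rho=1-(1-t^2/t_0^2)p/q$ and $F=\rho/(t+\mathrm i)^2$. Then $F$ is analytic near the closed half-disc, $|F(t_0)|\ge1/4$, and $|F|\le|\varphi-p/q|$ on $[-\tau,\tau]$.

By the Nikolskii and Bernstein–Walsh inequalities, a polynomial of degree at most $k$ is bounded on $|t|\le\tau$ by $(k+1)(1+\sqrt2)^k\le5^k$ times its $L^2(\mu_2)$ norm. We apply this to $q\rho$, which has degree at most $D+2$. Since $|q|$ varies by a factor at most $3^D$ on the disc, we get

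$$|\rho(t)|\le15^{D+2}\|\rho\|_{L^2(\mu_2)}\le15^{D+2}(1+\tau^2)\sqrt2\,e\qquad(|t|\le\tau).$$

On the upper semicircle $|t+\mathrm i|^2\ge1+\tau^2$, so there $|F|\le15^{D+2}\sqrt2\,e$. By Jensen's inequality, $\int\log|F|\,d\mu_1\le\log(\sqrt2\,e)$. The subharmonicity of $\log|F|$ now gives

$$\tfrac14\le\sqrt2\,e\cdot15^{(D+2)\omega}.$$

It remains to discretise $\mu_0$. The admissible polynomials $q$ with $q(0)=1$ form a compact set. As $(\xi,p)$ ranges over the unit sphere of the coefficient space, the functions $\xi\varphi-p/q$ therefore form a compact subset of $C[-\tau,\tau]$. None of them vanishes identically, since $\varphi$ has a pole at $t_0$. Their $L^2(\mu_0)$ norms are thus bounded away from zero. A sufficiently fine discretisation $\mu$ of $\mu_0$ preserves all these norms within a factor $\sqrt2$, and the result follows by homogeneity. □

*Proof of Theorem 4.1.* Choose $\gamma_0$ so that $\gamma\ge\gamma_0$ implies $\tau\ge2c_1$. Consider an algorithm with at most $k\ge1$ queries. Put $D=2srk$, and let the measure of Lemma 4.3 have nodes $t_l$ and weights $w_l$. Define

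$$L_j^0=\bigoplus_lX_j(t_l),\qquad b^0=\big(\sqrt{w_l}\,b_0\big)_l,$$

and let $n_0$ be the order of $L_j^0$. Since $\tau\le\gamma$, Eq. (4.2) shows that these matrices satisfy (1.2). The solution is $u^0=(\sqrt{w_l}\,u(t_l))_l$, and $\|u^0\|_B\le1$.

For a real polynomial $q$ without zeros in $|t|<2\tau$, let

$$\mathcal K(q,D')=\Big\{\big(\sqrt{w_l}\,p(t_l)/q(t_l)\big)_l:\ p\in\mathbb R[t]^r,\ \deg p\le D'\Big\}\subset\mathbb R^{n_0}.$$

The $d$ blocks of $b^0$ lie in $\mathcal K(1,0)$. A product maps $\mathcal K(q,D')$ into $\mathcal K(q,D'+2)$. By Cramer's rule, a solve maps vectors with blocks in $\mathcal K(q,D')$ to vectors with blocks in $\mathcal K(q\det\mathscr A_C,D'+2sr)$. In both cases the new space contains the old one. By Lemma 4.2(i), any $k$ such operations stay within a space $\mathcal K=\mathcal K(q,D)$ with $q$ admissible in Lemma 4.3. Applying $\psi$ at each node, we obtain for every such space

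$$\min_{v\in\mathcal K^d}\|u^0-v\|_B\ge\frac1{8\sqrt2\,\beta}\,15^{-2(D+2)c_1/\tau}. \tag{4.4}$$

To handle queries outside these spaces, we take many copies of the problem and rotate them randomly, as in Refs. [8, 9]. Let $Q$ be a Haar orthogonal matrix on $\mathbb R^{n_0}\otimes\mathbb R^{n_1}$, where $n_1$ will be large. The algorithm is run on

$$L_j=Q^T(L_j^0\otimes I)Q,\qquad b_a=Q^T(b_a^0\otimes e_1)\quad(1\le a\le d),$$

where the subscript $a$ denotes a block. Fix its internal random numbers.

We reveal $Q$ gradually. Let $\mathcal S$ be the span of the blocks of all vectors received or submitted so far, with the final output counted as a submission. Given the history and the restriction $Q|_{\mathcal S}$, the matrix $Q$ is uniform among the orthogonal matrices with that restriction. By Haar invariance, this remains true when we reveal the image or the preimage of a vector determined by these data.

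When a submitted block is not in $\mathcal S$, the image of its normalised component orthogonal to $\mathcal S$ is therefore uniform on the unit sphere of $(Q\mathcal S)^\perp$. We generate this image by projecting and normalising a fresh standard Gaussian vector. The image under $Q$ of the answer to the query is then determined, and we reveal its preimage.

At most $sk+d$ independent Gaussian vectors are needed, and they may be drawn in advance. Regard them as $n_0\times n_1$ matrices, and let $\mathcal G\subset\mathbb R^{n_1}$ be the span of all their rows. In the rotated coordinates, every query acts as the identity on the factor $\mathbb R^{n_1}$. Induction on the queries shows that at the end

$$Q\mathcal S\subset\mathcal K\otimes e_1+\mathbb R^{n_0}\otimes\mathcal G$$

for one of the spaces $\mathcal K$ in (4.4).

The law of $\mathcal G$ is rotation invariant. Hence the projection of $e_1$ onto $\mathcal G$ has expected squared length at most $n_0(sk+d)/n_1$. For large $n_1$, with probability at least $9/10$ there is a unit vector $y\perp\mathcal G$ with $y^Te_1\ge1/2$. Apply $(I\otimes y^T)Q$ to each block. This map does not increase the energy norm, sends $u$ to $(y^Te_1)u^0$, and sends $\tilde u$ into $\mathcal K^d$. Since $\|u\|_B\le1$, Eq. (4.4) gives

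$$\frac{\|\tilde u-u\|_B}{\|u\|_B}\ge\frac1{23\beta}\,15^{-2(D+2)c_1/\tau}.$$

By averaging, there is a fixed $Q$ for which this holds with probability at least $9/10$ over the internal random numbers.

Now take $k=N(\varepsilon)$. Using $D+2\le4srk$ and $23\beta\le\varepsilon^{-1/2}$, we conclude that

$$\tfrac12\log(1/\varepsilon)\le\frac{8src_1\log15}{\tau}\,N(\varepsilon).$$

Since $\tau=\sqrt\eta\,\gamma/(2\beta)$, the theorem follows. □

**Remark 4.1.** The constants do not depend on the entries of the patterns. Suppose that $B$, $\mathscr F$ and $\kappa$ vary with physical or discretisation parameters, while $d,m,s,\beta$ and $\varepsilon\le(23\beta)^{-2}$ stay fixed. Then some algorithm has a uniformly bounded worst-case query count if and only if $\gamma$ is uniformly bounded. In that case Method 2.1 is such an algorithm.

## 5. Subsystems of Prescribed Order and Examples

We now fix $B$ and let $\kappa\to\infty$, so the constants in this section may depend on $B$. Let $\gamma_s(\kappa)$ be the splitting constant when $\mathscr F$ consists of *all* patterns of order at most $s$. Then

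$$\gamma_s(\kappa)=\inf\Big\{\sum_l\|\Phi_l\|_{B\to B}:\ \sum_l\Phi_l=I,\ \operatorname{rank}\Phi_l\le s\Big\}. \tag{5.1}$$

Indeed, $\|PR\|_{B\to B}\le\|P\|_{C\to B}\|R\|_{B\to C}$. Conversely, factor $\Phi=PR$ with $P$ injective, and let $C_j$ be the symmetric part of $P^TB_jP$. Then $\widehat C_j=P^T\widehat B_jP$, so $\|P\|_{C\to B}=1$ and $\|R\|_{B\to C}=\|\Phi\|_{B\to B}$. In particular, symmetric positive definite Galerkin subsystems suffice.

Let $U_j=\ker(B_j+B_j^T)$, and let $\mathcal E$ be the algebra of matrices that map every $U_j$ into itself. Call a decomposition $\mathbb R^d=\bigoplus_lV_l$ *compatible* if its projections belong to $\mathcal E$. Let $d_*$ be the least value of $\max_l\dim V_l$ over all compatible decompositions.

**Theorem 5.1.** *For a fixed pattern $B$ and $s\ge1$, there is a rational $\alpha_s\in[0,1/2]$ such that $\gamma_s(\kappa)\asymp\kappa^{\alpha_s}$. Moreover:*

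*(i) if $s\ge d_*$, then $\alpha_s=0$;*

*(ii) if $s<d_*$, then $\alpha_s\ge\frac12(1-s/d_*)$;*

*(iii) if a compatible decomposition has a summand $V$ with $\dim V>s$, and the only maps of $V$ preserving all $U_j\cap V$ are scalar, then $\alpha_s=1/2$.*

*When $\alpha_s>0$, it follows that $N(\varepsilon)\asymp\kappa^{\alpha_s}\log(1/\varepsilon)$ for large $\kappa$ and $\varepsilon\le(23\beta)^{-2}$.*

*Proof.* At most $d^2+1$ terms are needed in (5.1), so $\gamma_s$ is a semialgebraic function of $\kappa$. A positive semialgebraic function is asymptotic at infinity to a constant times a rational power [7]. The bounds $1\le\gamma_s\le d\sqrt{2\kappa}$ place the exponent in $[0,1/2]$.

Let $\Pi_j$ be the orthogonal projection onto $U_j$. Up to constant factors, $\widehat B_j$ is spectrally equivalent to $I-\Pi_j+\kappa^{-1}\Pi_j$. Therefore

$$\|\Phi\|_{B\to B}\asymp\|\Phi\|_2+\sqrt\kappa\max_{j\ge1}\|(I-\Pi_j)\Phi\Pi_j\|_2\asymp\|\Phi\|_2+\sqrt\kappa\operatorname{dist}(\Phi,\mathcal E). \tag{5.2}$$

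Using the projections of a compatible decomposition in (5.1) proves (i).

For (ii), refine a compatible decomposition as far as possible. Some summand $V$ has dimension $e\ge d_*$. Let $\pi$ be its projection, and let $\mathcal E_V$ consist of the maps of $V$ preserving all $U_j\cap V$. The minimal polynomial of any $\Psi\in\mathc E_V$ is a power of one real irreducible polynomial, since otherwise its primary decomposition would split $V$ further. All its eigenvalues thus have the same modulus, and

$$|\operatorname{tr}\Psi|\le e\,|\det\Psi|^{1/e}.$$

Suppose that $\operatorname{rank}\Phi\le s$ and $\|\Phi\|_{B\to B}=1$. By (5.2), the compression $\pi\Phi|_V$ is bounded and lies within $O(\kappa^{-1/2})$ of some $\Psi\in\mathcal E_V$. At least $e-s$ singular values of $\Psi$ are then $O(\kappa^{-1/2})$. Hence

$$|\operatorname{tr}(\pi\Phi|_V)|=O\big(\kappa^{-(e-s)/(2e)}\big).$$

Compressing $\sum_l\Phi_l=I$ to $V$ and taking traces proves (ii).

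In case (iii), $\Psi$ is scalar and within $O(\kappa^{-1/2})$ of a singular matrix. The trace is then $O(\kappa^{-1/2})$, which gives $\alpha_s=1/2$. The last assertion follows from Theorems 3.1 and 4.1. □

**Remark 5.1.** An indecomposable system of at most two subspaces has dimension one. For three subspaces, the only further indecomposable system consists of three distinct lines in a plane [10]. Thus $\alpha_1=0$ whenever $m\le2$, which accounts for the success of scalar solves for (1.3). For $m=3$ we have $\alpha_1\in\{0,1/2\}$ and $\alpha_2=0$.

**Example 5.1** (cf. Refs. [3, 15]). Consider (1.3) with $I\preceq W,T\preceq\kappa I$, and any family of solves with matrices $a_0I+a_1W+a_2T$, where $a_j\ge0$. Before normalisation, all $\widehat B_j$ lie between $I$ and $2I$. A term $PR$ in Definition 2.1 therefore has cost comparable to $\|PR\|_2(\max_j\widehat C_j/\min_j\widehat C_j)^{1/2}$, and

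$$\gamma\asymp\inf_{\mathscr F}\Big(\frac1\kappa+\frac{\min(a_1,a_2)}{a_0+a_1+a_2}\Big)^{-1/2}.$$

The BM, VBM and MHSS subsystems all have $a_1a_2=0$. Any adaptive mixture of them needs order $\sqrt\kappa\log(1/\varepsilon)$ queries in the worst case, and products alone already achieve this order. For the PBM subsystem $\omega W+T$ with $\omega>0$, we get $\gamma\asymp\min(\kappa,\omega+\omega^{-1})^{1/2}$. When neither matrix is known to dominate, a subsystem combining both is thus necessary for a query count independent of $\kappa$.

**Example 5.2.** Two elastic structures joined by damping lead to the complex symmetric matrix

$$\begin{pmatrix}L_1+\mathrm iL_3&-\mathrm iL_3\\-\mathrm iL_3&L_2+\mathrm iL_3\end{pmatrix}.$$

Its rotated real form has $d=4$. The symmetric parts of the coefficients are $I_2\otimes v_jv_j^T$, where $v_1=e_1$, $v_2=e_2$ and $v_3=e_1-e_2$. Their null spaces form two copies of three distinct lines in a plane, and only scalar maps preserve three such lines. Hence $\alpha_1=1/2$ and $\alpha_2=0$. Solves with all nonnegative combinations of $I,L_1,L_2,L_3$ give no improvement in order over products alone, whereas real positive definite solves of order $2n$ give a cost $O(\log(1/\varepsilon))$.

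**Example 5.3** (cf. Ref. [11]). Let $d=2k$, and consider the block tridiagonal positive definite system with quadratic form

$$\sum_{a=1}^k\Big(\|x_a\|_{L_1}^2+\|y_a\|_{L_2}^2+\|y_a-x_a\|_{L_3}^2+\|y_a-x_{a+1}\|_{L_4}^2\Big),\qquad x_{k+1}=0,$$

where $\|v\|_L^2=v^TLv$. We claim that

$$\alpha_s=\tfrac12\big(1-s/d\big)\qquad\text{for every even }s\text{ with }2\le s<d. \tag{5.3}$$

Let $J$ be the upper shift matrix of order $k$. The null spaces are $\{x=0\}$, $\{y=0\}$, $\{y=x\}$ and $\{y=Jx\}$. Hence $\mathcal E$ consists of the matrices $\operatorname{diag}(Y,Y)$ with $Y$ a polynomial in $J$. It contains no nontrivial projection, so $d_*=d$ and Theorem 5.1(ii) gives the lower bound in (5.3).

For the upper bound we perturb $J$ to a weighted cyclic shift, a device from triangular Toeplitz computations [6]. Put $g=k-s/2$ and $\delta=\kappa^{-1/(2k)}$. Choose a real monic divisor $p$ of $z^k-1$ of degree $g$, using conjugate pairs of roots and, if $g$ is odd, the root $1$. For $\theta=1,\dots,g+1$, let

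$$J_\theta=J+(\delta/\theta)^ke_ke_1^T,\qquad p_\theta(z)=\delta^gp(\theta z/\delta),$$

$$\Phi_\theta=\operatorname{diag}\big(p_\theta(J_\theta),p_\theta(J_\theta)\big).$$

The matrix $J_\theta$ has $k$ distinct eigenvalues, and exactly $g$ of them are roots of $p_\theta$. Thus $\Phi_\theta$ has rank $s$. The coefficients of $p_\theta$ are bounded, so $p_\theta(J_\theta)=p_\theta(J)+O(\kappa^{-1/2})$. By (5.2), $\|\Phi_\theta\|_{B\to B}=O(1)$.

The matrix $p_\theta(J)$ is a polynomial of degree at most $g$ in $\theta$. Lagrange extrapolation to $\theta=0$ gives constants $\xi_\theta$, independent of $\kappa$, with

$$\sum_\theta\xi_\theta\Phi_\theta=\delta^gp(0)I+O(\kappa^{-1/2}),\qquad|p(0)|=1.$$

By (2.3), the remainder is a sum of rank-one matrices of bounded total cost. Therefore $\gamma_s=O(\delta^{-g})=O(\kappa^{g/(2k)})$, which proves (5.3).

For instance, with $d=4$ and $s=2$ the optimal cost has order $\kappa^{1/4}\log(1/\varepsilon)$. This example shows that Theorem 5.1(ii) is sharp, and that no fixed subsystem order gives a cost independent of $\kappa$ for all systems built from four matrices. Together with Example 5.2, it realises every rational exponent in $[0,1/2]$.

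## 6. Concluding Remarks

For sectorial block systems and sectorial subsystems of bounded block order, a decomposition of the $d\times d$ identity matrix determines what the subsystem solves can achieve. When the splitting constant is large, the associated auxiliary space iteration is optimal up to a constant factor among all algorithms based on these solves and on products. When it is bounded, the same iteration needs only $O(\log(1/\varepsilon))$ queries.

The lower bound is a worst-case statement in unrestricted dimension. It does not limit methods that use further structure of the $L_j$, such as a mesh or commutativity. We have not optimised the dependence of the constants on $d$, $m$, $s$ and $\beta$. A corresponding formula for indefinite systems and subsystems remains open.
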